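\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\one}{\mathbf{1}}

\title{Closing the Blind Spots of Conformal Test Martingales:\\ The Exact Number of Conformity Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conformal test martingale cannot detect a shift that preserves the law of its conformity score. Ensembles of scores have been proposed as a remedy. We determine exactly how large an ensemble must be to leave no blind spot when the pre-change law has a positive density on $[0,1]^d$, $d\ge2$. Two continuous scores are necessary and sufficient in every dimension. If their gradients must lie in $L^q$, the number is $\min\{\lfloor q\rfloor+2,\,d+1\}$. It is therefore $d+1$ for Lipschitz scores, while no finite number of $C^1$ scores suffices. We also find the exact minimax fraction of a shift that is visible to the best of $k$ scores. For shifts with a density it is $(1-\min\{\lfloor q\rfloor,d\}/k)_+$, whether measured in Kullback--Leibler divergence, total variation or another $f$-divergence. One ensemble attains these bounds for all pre-change densities and all shifts at once.
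\end{abstract}

\section{Introduction}\label{sec:intro}

A conformal test martingale (CTM) monitors exchangeability by betting on the sequential ranks of the scores $A(z_1),A(z_2),\dots$ \citep{vovk2003,alrw}. Recent work studies how to bet optimally \citep{bhatt}, but no bet can recover what the score has discarded. Hallberg Szabadv\'ary \citep{source} formalised this loss. A change from $P$ to $T$ is invisible when $P\circ A^{-1}=T\circ A^{-1}$, and in general $\KL(P\|T)$ splits into a detectable and a cryptic component. The likelihood ratio score removes the cryptic component for one chosen $T$ (see also \citep{hore}), and he suggests ensembles of scores as protection against several targets. His earlier note \citep{note} asks under what conditions on the score and on $P$ an invisible shift exists.

We ask whether a finite ensemble can protect against \emph{every} target, and how large it must be. Three known results bear on this. By Kolmogorov's superposition theorem \citep{kolmogorov}, the laws of $2d+1$ suitable continuous functions determine every distribution on $[0,1]^d$, and these functions can be Lipschitz \citep{fridman,kahane}. Sternfeld \citep{sternfeld} showed that $2d+1$ is optimal for representing all continuous functions, but this gives no lower bound for a prescribed $P$. Second, finitely many $C^1$ functions never separate all measures \citep{vh}. Third, Izzo \citep{izzo} constructed a continuous function that is injective almost everywhere, and which therefore separates all laws with densities.

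Table~\ref{tab:main} gives the answer. Its upper left entry is, for continuous scores, Izzo's theorem, and its last row is a version of \citep{vh} for densities. To our knowledge the remaining entries are new.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Continuous scores that are & Shifts with a density & All shifts\\
\midrule
unrestricted, or H\"older of exponent below $1$ & $1$ & $2$\\
in $W^{1,q}$, $1\le q<d$ & $\lfloor q\rfloor+1$ & $\lfloor q\rfloor+2$\\
in $W^{1,q}$, $d\le q\le\infty$ (Lipschitz if $q=\infty$) & $d+1$ & $d+1$\\
$C^1$ & impossible & impossible\\
\bottomrule
\end{tabular}
\caption{Least number of scores that leaves no blind spot, for any pre-change law with a positive density on $[0,1]^d$, $d\ge2$.}
\label{tab:main}
\end{table}

\textbf{Contributions.}
\begin{enumerate}
\item We construct ensembles of the sizes in Table~\ref{tab:main} that work for every pre-change density simultaneously (Theorem~\ref{thm:upper}).
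\item We prove that every smaller ensemble has a blind spot, even if it is designed for one known $P$ (Theorem~\ref{thm:lower}).
\item For every ensemble size, we compute the exact minimax ratio of detectable to total divergence (Theorem~\ref{thm:minimax}).
\end{enumerate}

\section{Background}\label{sec:background}

Throughout, $\ZZ=[0,1]^d$ with $d\ge2$, $\Omega$ is its interior and $\lambda$ is Lebesgue measure. A \emph{score}, or conformity function, is a fixed Borel map $A\colon\ZZ\to\RR$. With $\alpha_i=A(z_i)$ and independent uniform $\tau_n$, its conformal p-values are
\[
p_n=\frac{|\{i\le n:\alpha_i<\alpha_n\}|+\tau_n|\{i\le n:\alpha_i=\alpha_n\}|}{n}.
\]
They are IID uniform under exchangeability \citep{alrw}, and a CTM is the capital of a fair betting strategy against this.

Let $f$ be convex on $(0,\infty)$, with $f(1)=0$ and $f>0$ elsewhere. For laws $P,T$ with densities $p,t$ relative to a common measure, put $D_f(T\|P)=\int p\,f(t/p)$, with the usual limits where $p$ or $t$ vanishes. This covers $\KL(T\|P)$, $\KL(P\|T)$, squared Hellinger distance and $\TV(T,P)=\sup_E(T(E)-P(E))$. The divergence between score laws is exactly what the p-values reveal after a long pre-change run.

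\begin{proposition}\label{prop:pvalues}
Let the observations be independent, with law $P$ up to time $n$ and law $T$ afterwards. For fixed $m$, as $n\to\infty$, the vector $(p_{n+1},\dots,p_{n+m})$ converges in law to an IID sample from a law $L$ with
$D_f(L\,\|\,\mathrm{Unif}[0,1])=D_f(T\circ A^{-1}\|P\circ A^{-1})$.
\end{proposition}
\begin{proof}
Let $F$ be the distribution function of $P\circ A^{-1}$. By the Glivenko--Cantelli theorem, $L$ is the law of $V=F(\alpha-)+\tau(F(\alpha)-F(\alpha-))$ with $\alpha\sim T\circ A^{-1}$. This randomised map sends $P\circ A^{-1}$ to the uniform law, so data processing gives ``$\le$''. Conversely, $\alpha=F^{-1}(V)$ almost surely unless $V$ is $0$, $1$ or one of the countably many values at which $F$ is flat. So $V$ determines $\alpha$ up to collapsing a $P\circ A^{-1}$-null set to a new point, which does not change $D_f$.
\end{proof}

\begin{definition}[Blind spot of an ensemble]
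For an ensemble $A=(A_1,\dots,A_k)$ write $P_j=P\circ A_j^{-1}$ and $T_j=T\circ A_j^{-1}$, and let
\[
[P]_A=\{T: T_j=P_j\text{ for }j=1,\dots,k\}.
\]
The ensemble has a \emph{blind spot} at $P$ if $[P]_A\ne\{P\}$.
\end{definition}

Each member runs its own CTM. After a change from $P$ to $T\in[P]_A$, each of the $k$ p-value streams remains IID uniform \citep[Proposition~1]{source}. An alarm calibrated by a union bound then has power at most its nominal level.

\section{Ensembles Without Blind Spots}\label{sec:main}

Let $\cA_0$ be the continuous scores. For $1\le q\le\infty$, let $\cA_q$ be the continuous scores whose weak gradient on $\Omega$ lies in $L^q$. Thus $\cA_\infty$ consists of the Lipschitz scores. For $q\in\{0\}\cup[1,\infty]$ put
\[
r=\min\{\lfloor q\rfloor,d\},\qquad s=\min\{r+1,d\}.
\]
The next two theorems say that a shift with a density can blind any $r$ scores, that an arbitrary shift can blind any $s$ scores, and that a well-chosen ensemble loses nothing more. Complete proofs are in Appendix~\ref{app:proofs}.

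\begin{theorem}[Universal ensembles]\label{thm:upper}
For every $q$ and every $k>r$ there is $A\in\cA_q^k$, H\"older of every exponent below $1$, such that for every $P\ll\lambda$,
\begin{align}
\sum_{j=1}^k D_f(T_j\|P_j)&\ge(k-r)\,D_f(T\|P)&&\text{for all $T\ll\lambda$ and all $f$,}\label{eq:dom}\\
\sum_{j=1}^k \TV(T_j,P_j)&\ge(k-s)\,\TV(T,P)&&\text{for all $T$.}\label{eq:all}
\end{align}
\end{theorem}
\begin{proof}[Proof sketch]
Where a score is locally constant, an arbitrarily small perturbation makes its value identify a small cube. We arrange that, at every scale, $k-r$ scores do this on most of $\ZZ$, and that $k-s$ scores are constant near every point. Flattening a score outside a fraction $\eta$ of a region multiplies its gradient by about $1/\eta$. If $r+1$ scores are flattened independently, the set where all of them still vary has fraction $\eta^{r+1}$. The $L^q$ energy left to treat is multiplied by about $\eta^{r+1-q}$, so the iteration converges when $q<r+1$. For $q\ge d$ we use Kolmogorov's coverings instead.
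\end{proof}

\begin{theorem}[Unavoidable blind spots]\label{thm:lower}
Let $P$ have an almost everywhere positive density, and let $A$ be an ensemble of $k\ge1$ scores.
\begin{enumerate}
\item[(a)] If $A\in\cA_q^k$ and $k\le r$, then $[P]_A$ contains some $T\ll P$, $T\ne P$, with $\frac12\le dT/dP\le\frac32$.
\item[(b)] If $A\in\cA_q^k$ and $k\le s$, then $[P]_A$ contains some $T\ne P$.
\item[(c)] If all scores are $C^1$ on a common non-empty open set, the conclusion of (a) holds for every $k$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
If there is no blind spot, the score vector determines almost every point. Integrability of the gradients makes the fibres of $r$ scores into cycles, and a non-zero cycle of positive dimension does not remain a cycle when cut along arbitrary sets. This contradicts the first property unless $k=d$. When $k=d$, the image of $A$ contains a product set, within which mass can be exchanged without changing the marginals. Part (c) follows from compactness of the conditional expectation operators between different scores.
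\end{proof}

Together these give the exact amount of information that an ensemble can be guaranteed to retain.

\begin{theorem}[Minimax visible fraction]\label{thm:minimax}
Let $P$ have an almost everywhere positive density. For all $q$, $k$ and $f$,
\begin{align*}
\max_{A\in\cA_q^k}\ \inf_{\substack{T\ll\lambda\\ 0<D_f(T\|P)<\infty}}\ \max_{j}\frac{D_f(T_j\|P_j)}{D_f(T\|P)}&=\Big(1-\frac rk\Big)_+,\\
\max_{A\in\cA_q^k}\ \inf_{T\ne P}\ \max_{j}\frac{\TV(T_j,P_j)}{\TV(T,P)}&=\Big(1-\frac sk\Big)_+.
\end{align*}
Both maxima are attained by one ensemble that depends on neither $P$ nor $f$. For $C^1$ scores both values are $0$.
\end{theorem}

\begin{remark}[Connection to the cryptic I-projection]\label{rem:KL}
The cryptic component of score $j$ in the Pythagorean identity of \citep{source} is $\KL(P\|T)-\KL(P_j\|T_j)$. By \eqref{eq:dom}, the $k$ cryptic components sum to at most $r\,\KL(P\|T)$, for all $P,T\ll\lambda$ at finite divergence. For $q=0$ and $k=2$ we also obtain
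\[
\max\{\KL(T_1\|P_1),\KL(T_2\|P_2)\}=\KL(T\|P)\qquad\text{for all $P\ll\lambda$ and all $T$}
\]
(see Lemma~\ref{lem:limit}). In this sense two fixed continuous scores match the likelihood ratio score of every target at once.
\end{remark}

\section{Example: Images with 784 Pixels}\label{sec:example}

The experiment in \citep{source} monitors MNIST images through the largest softmax output of a linear classifier. Take $d=784$ and model the pre-change images as having a positive density, for instance because of sensor noise.

The softmax score is smooth on a dense open set, as is the output of any ReLU network. By Theorem~\ref{thm:lower}(c), every finite ensemble of such scores has a blind spot. Among Lipschitz scores, $785$ can close the blind spot and $784$ cannot. If we require only a finite gradient penalty $\int|\nabla A_j|^2\,d\lambda$, then four scores can close it and three cannot. To guarantee that some member sees half the divergence of every shift with a density, one needs exactly $1568$ Lipschitz scores, or exactly four scores with finite gradient penalty.

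\section{Discussion}\label{sec:discussion}

Blind spots are not forced by reducing $\RR^d$ to a few numbers, since two continuous scores remove them in any dimension. The required number of scores is governed by regularity. It grows by one at each integer Sobolev exponent until it reaches $d+1$.

\textbf{Adversarial implications.} An adversary who knows the ensemble can blind any $r$ members of their choice using a bounded reweighting of $P$. Singular shifts raise this guarantee by exactly one member when $r<d$. For a prescribed $P$ the invisible shift may be small. However, normalising the positive and negative parts of $T-P$ always gives two mutually singular laws that the same members cannot distinguish.

\textbf{Conformity function design.} Adding smooth scores, including smooth likelihood ratios, never closes all directions. For optimal scores in $\cA_q$, the worst-case hidden fraction decreases as $r/k$, and knowing $P$ in advance does not improve it.

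\textbf{Limitations.} The optimal scores have structure at all scales. They establish what is possible and are not a practical method. Proposition~\ref{prop:pvalues} is asymptotic, and we claim no uniform bound on detection delay. We do not treat retrained scores, singular pre-change laws, or tests of the joint law of several p-value streams.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Universal ensembles}

Fix $q$ and $k>r$. Call a continuous $B\colon\ZZ\to\RR^k$ \emph{$\varepsilon$-resolving} if there are Borel sets $F,G_1,\dots,G_k\subset\ZZ$ and $\delta>0$ such that
\begin{enumerate}
\item[(R1)] $\lambda(\ZZ\setminus F)\le\varepsilon$;
\item[(R2)] every point of $\ZZ$ lies in at least $k-s$ of the $G_j$, and every point of $F$ in at least $k-r$;
\item[(R3)] if $x\in F$, $y\in G_j$ and $|x-y|>\varepsilon$, then $|B_j(x)-B_j(y)|\ge\delta$.
\end{enumerate}
The $\varepsilon$-resolving maps form an open set in the supremum norm.

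\begin{lemma}\label{lem:limit}
If $A$ is $2^{-n}$-resolving for every $n\ge1$, then \eqref{eq:dom} and \eqref{eq:all} hold for all $P\ll\lambda$. If moreover $k>s$ and $T\not\ll\lambda$, then $T_j\not\ll P_j$ for some $j$.
\end{lemma}
\begin{proof}
Let $F^n,G_j^n$ be the sets for $\varepsilon=2^{-n}$. Put $F=\liminf_nF^n$ and $G_j=\limsup_nG_j^n$. Then $\lambda(F)=1$ by the Borel--Cantelli lemma. Property (R2) passes to these sets, since at each point some set of indices recurs infinitely often. By (R3),
\begin{equation}\label{eq:identify}
x\in F,\quad y\in G_j,\quad A_j(x)=A_j(y)\quad\Longrightarrow\quad x=y.
\end{equation}

In particular $A_j$ is injective on $F\cap G_j$. By the Lusin--Souslin theorem it is a Borel isomorphism from this set onto a Borel set $H_j$, and by \eqref{eq:identify} no other point of $F$ is mapped into $H_j$. If $P,T\ll\lambda$, it therefore carries the restrictions of $P,T$ to $F\cap G_j$ onto the restrictions of $P_j,T_j$ to $H_j$. As $f\ge0$,
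\[
D_f(T_j\|P_j)\ge\int_{F\cap G_j}p\,f(t/p)\,d\lambda .
\]
Summing over $j$ and using (R2) gives \eqref{eq:dom}.

Now let $T$ be arbitrary. For compact $E\subset G_j$, \eqref{eq:identify} gives $F\cap A_j^{-1}(A_j(E))\subset E$, so
\begin{equation}\label{eq:image}
P_j(A_j(E))=P(E),\qquad T_j(A_j(E))\ge T(E).
\end{equation}
By inner regularity, $\TV(T_j,P_j)\ge(T-P)^+(G_j)$. Summing gives \eqref{eq:all}. Finally, if $k>s$ the $G_j$ cover $\ZZ$. If also $T\not\ll\lambda$, some $G_j$ contains a compact $\lambda$-null set $E$ with $T(E)>0$, and \eqref{eq:image} shows $T_j\not\ll P_j$.
\end{proof}

The Lipschitz case uses Kolmogorov's coverings and Kahane's category argument \citep{kolmogorov,kahane}.

\begin{proof}[Proof of Theorem~\ref{thm:upper} for $q\ge d$]
Here $r=s=d$. Let $\Phi$ be the space of $d$-tuples of curves $\phi_i\colon[0,1]\to\RR^k$ that are $1$-Lipschitz for the $\ell^1$ norm. It is complete in the supremum norm, and each tuple defines a Lipschitz map $B(x)=\sum_i\phi_i(x_i)$. By Baire's theorem and Lemma~\ref{lem:limit}, it suffices to show that tuples with $\varepsilon$-resolving $B$ are dense.

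Given a tuple and a large $N$, choose $v_{i,n}\in\RR^k$ close to $\phi_i(n/N)$, $0\le n\le N$, such that $|v_{i,n}-v_{i,n-1}|_1<1/N$ and all coordinates of all the $v_{i,n}$ are linearly independent over $\mathbb Q$. To do so, first multiply $\phi_i$ by a constant slightly below $1$, and then perturb. On $[(n-1)/N,n/N]$, travel from $v_{i,n-1}$ to $v_{i,n}$ at constant speed, changing one coordinate at a time. The new tuple lies in $\Phi$ and approximates the given one.

Coordinate $j$ of the $i$th new curve has non-zero slope on $N$ open \emph{gaps}, and is constant on the complementary intervals, which have length at most $2/N$. For fixed $i$, gaps belonging to different $j$ are disjoint. Let $G_j$ be the set of $x$ such that no $x_i$ lies in a $j$-gap of the $i$th curve. Each $x$ misses at most $d$ of the $G_j$, which gives (R2).

The set $G_j$ is a finite union of boxes of diameter at most $2\sqrt d/N\le\varepsilon$. The function $B_j$ is constant on each box, with distinct constants forming a finite set $V_j$. Off $G_j$ it is piecewise affine with non-zero gradient, so $\{x\notin G_j:B_j(x)\in V_j\}$ is null. Let $F$ be the complement of
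\[
\bigcup_j\{x\notin G_j:\operatorname{dist}(B_j(x),V_j)<\delta\}.
\]
For small $\delta$, (R1) and (R3) hold.
\end{proof}

Now let $q<d$, so that $s=r+1$ and $q<r+1$. For smooth $B\colon\ZZ\to\RR^k$, call $j$ \emph{flat} at $x$ if $B_j$ is constant on a neighbourhood of $x$ in $\ZZ$. Let $\cS$ be the set of smooth $B$ with at least $k-r-1$ flat indices at every point. For $B\in\cS$, let $W(B)$ be the compact set of points with exactly $k-r-1$ flat indices, and put
\[
e(B)=\int_{W(B)}(1+|DB|)^q\,d\lambda\ \ge\ \lambda(W(B)).
\]
The energy count in the next lemma is the one behind Sobolev homeomorphisms with gradients of low rank \citep{hencl,fmo}. We implement it with random phases.

\begin{lemma}[Flattening]\label{lem:flatten}
There is $C=C(q)$ with the following property. For all $B\in\cS$, $\beta>0$ and $0<\gamma<1$, there is $B'\in\cS$ with
\[
\|B'-B\|_{C^\gamma}\le\beta,\qquad e(B')\le\tfrac14e(B)+\beta,
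\]
and, if $q\ge1$, $\int|DB'-DB|^q\,d\lambda\le Ce(B)+\beta$.
\end{lemma}
\begin{proof}
Choose $\eta\in(0,1)$ such that $L=2/\eta$ satisfies $L^q\eta^{r+1}\le1/4$. Let $\Psi$ be smooth and $1$-periodic, with $0\le1+\Psi'\le L$, and with $\Psi'=-1$ on an open arc $I\subset\RR/\mathbb Z$ of length $1-\eta$.

The set $W=W(B)$ is the disjoint union, over $|S|=r+1$, of the compact sets $W_S$ on which no index of $S$ is flat. Choose disjoint relatively open sets $U_S\supset W_S$ on which all indices outside $S$ are flat, and let $U=\bigcup_SU_S$. We can arrange that
\begin{equation}\label{eq:layer}
(2+L\|DB\|_\infty)^q\,\lambda(U\setminus W)\le\beta .
\end{equation}
Take smooth $\chi_S\colon\ZZ\to[0,1]$, supported in $U_S$ and equal to $1$ near $W_S$, and put $\chi_j=\sum_{S\ni j}\chi_S$. For independent uniform $\theta_j\in[0,1]$, define
\[
B'_j=B_j+N^{-1}\chi_j\,\Psi(NB_j+\theta_j).
\]
On $U_S$ only the indices in $S$ change, and near a point outside $U$ nothing changes. Hence $B'\in\cS$ and $W(B')\subset U$. Also
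\[
\nabla B'_j=\big(1+\chi_j\Psi'(NB_j+\theta_j)\big)\nabla B_j+O(1/N),
\]
uniformly in $\theta$, and the error term vanishes on $W$. So for large $N$, both $|DB'|$ and $|DB'-DB|$ are at most $L|DB|$ on $W$, and at most $1+L|DB|$ everywhere. With \eqref{eq:layer}, this gives the $L^q$ bound with $C=L^q$. Since $\|B'-B\|_\infty=O(1/N)$ and the gradients stay bounded, $\|B'-B\|_{C^\gamma}=O(N^{\gamma-1})$. Fix $N$ large enough.

If $x\in W_S$ and $NB_j(x)+\theta_j\in I$ for some $j\in S$, then $j$ is flat for $B'$ at $x$, so $x\notin W(B')$. Thus each $x\in W$ lies in $W(B')$ with probability at most $\eta^{r+1}$. By Fubini's theorem, some $\theta$ gives $e(B')\le L^q\eta^{r+1}e(B)+\beta$.
\end{proof}

\begin{lemma}[Labelling]\label{lem:label}
If $B\in\cS$ and $e(B)<\varepsilon$, then arbitrarily $C^1$-close to $B$ there is an $\varepsilon$-resolving $B'\in\cS$ with $e(B')<\varepsilon$.
\end{lemma}
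\begin{proof}
Every point outside $W=W(B)$ has at least $k-r$ flat indices. From a fine grid we can therefore select closed cubes $Q\subset\ZZ\setminus W$ of diameter at most $\varepsilon$, covering all but an arbitrarily small measure of $\ZZ\setminus W$, with the following property. Each $Q$ has a set $J_Q$ of $k-r$ indices such that, for $j\in J_Q$, $B_j$ equals a constant $b_{Q,j}$ on $Q$. Choose these cubes, and slightly smaller concentric closed cubes $Q'$, so that
\begin{equation}\label{eq:cubes}
\lambda\Big(\ZZ\setminus\bigcup Q'\Big)<\varepsilon,\qquad
e(B)+(2+\|DB\|_\infty)^q\sum_Q\lambda(Q\setminus Q')<\varepsilon .
\end{equation}
By compactness there are finite sets $V_j^0$, containing the $b_{Q,j}$, such that every $y\in\ZZ$ satisfies $B_j(y)\in V_j^0$ for at least $k-r-1$ indices.

For each $Q$ take smooth $\psi_{Q,1},\dots,\psi_{Q,k}$ that are supported in the interior of $Q$ and equal to $1$ near $Q'$. Choose them to take only the values $0$ and $1$ outside $k$ pairwise disjoint compact shells, one shell for each function. Put
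\[
B'_j=B_j+\sum_Qc_{Q,j}\psi_{Q,j}
\]
with small constants $c_{Q,j}$. At a point of $Q$, all but at most one index of $J_Q$ remain flat if the point is interior, and nothing changes near it otherwise. On $Q'$ all of $J_Q$ remains flat. So $B'\in\cS$ and $W(B')\subset W\cup\bigcup(Q\setminus Q')$, and \eqref{eq:cubes} gives $e(B')<\varepsilon$.

First choose the $c_{Q,j}$ with $j\in J_Q$ so that the \emph{labels} $b_{Q,j}+c_{Q,j}$ are distinct and lie outside $V^0_j$. Let $V_j$ consist of $V_j^0$ and the labels with index $j$. Then choose the remaining constants so that
\begin{equation}\label{eq:null}
\lambda\{x\in Q':B_j(x)+c_{Q,j}\in V_j\}=0\qquad(j\notin J_Q).
\end{equation}
This excludes only countably many values. Define
\begin{align*}
G_j&=\{B'_j\in V_j^0\}\cup\bigcup_{Q:\,j\in J_Q}\{\psi_{Q,j}=1\},\\
F&=\bigcup_Q\{x\in Q':\operatorname{dist}(B'_j(x),V_j)\ge\delta\text{ for all }j\notin J_Q\}.
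\end{align*}
For small $\delta$, (R1) follows from \eqref{eq:cubes} and \eqref{eq:null}. Property (R2) follows from the choice of $V_j^0$ outside the open cubes, and from the disjointness of the shells inside them.

For (R3), take $\delta$ below the smallest gap in each $V_j$. Let $x\in F\cap Q'$ and $y\in G_j$ with $|x-y|>\varepsilon$. Then $y\notin Q$ and $B'_j(y)\in V_j$. If $j\notin J_Q$, the definition of $F$ gives the claim. If $j\in J_Q$, then $B'_j(x)$ is the label of $Q$, which $B'_j$ takes on $G_j$ only inside $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for $q<d$]
Start from $B^0=0$, for which $e(B^0)=0$. Given $B^{n-1}\in\cS$ with $e(B^{n-1})<2^{-(n-1)}$, apply Lemma~\ref{lem:flatten} and then Lemma~\ref{lem:label}. We obtain a $2^{-n}$-resolving $B^n\in\cS$ with $e(B^n)<2^{-n}$. If $q\ge1$, we also have $\|DB^n-DB^{n-1}\|_q=O(2^{-n/q})$.

The increment $B^n-B^{n-1}$ can be made as small as we wish in $C^{\gamma_n}$, where $\gamma_n=n/(n+1)$. Make it at most $2^{-n}$ in that norm. Make it also small enough that, for each $m$, all terms after $B^m$ stay in a closed ball of $2^{-m}$-resolving maps around $B^m$. The sequence then converges in every $C^\gamma$ with $\gamma<1$, and in $W^{1,q}$ if $q\ge1$. Lemma~\ref{lem:limit} applies to its limit.
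\end{proof}

\subsection{Unavoidable blind spots}

Consider differential forms $R$ on $\Omega$, of degree $\rho<d$, whose coefficients are finite signed measures. Integrable functions are identified with measures through $\lambda$. Call $R$ \emph{closed} on an open set if $\int R\wedge d\zeta=0$ for every smooth $(d-\rho-1)$-form $\zeta$ compactly supported in that set. This property is local, by partitions of unity.

\begin{lemma}\label{lem:forms}
Let $R$ be such a form.
\begin{enumerate}
\item[(i)] If $R,x_1R,\dots,x_dR$ are closed, then $R=0$.
\item[(ii)] If $R$ is closed, it has no atoms.
\item[(iii)] If $\rho\le d-2$, and $R$ has no atoms and is closed on $\Omega\setminus\{z\}$, then $R$ is closed on $\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), note that $\int R\wedge dx_i\wedge\zeta=\int R\wedge d(x_i\zeta)-\int x_iR\wedge d\zeta=0$. The forms $dx_i\wedge\zeta$ span all test forms of degree $d-\rho$.

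Let $\chi_\varepsilon$ be a cut-off equal to $1$ near $z$, supported in the $\varepsilon$-ball about $z$, with gradient $O(1/\varepsilon)$. If $\zeta(z)=0$, the forms $d(\chi_\varepsilon\zeta)$ are uniformly bounded, so
\begin{equation}\label{eq:atom}
\int R\wedge d(\chi_\varepsilon\zeta)\longrightarrow R(\{z\})\wedge d\zeta(z)\qquad(\varepsilon\to0).
\end{equation}
Since $d\zeta(z)$ is arbitrary, (ii) follows.

In (iii), test forms have degree at least $1$. Given $\zeta$, there is thus a compactly supported $\xi$ with $d\xi(z)=\zeta(z)$. Subtracting $d\xi$ leaves $d\zeta$ unchanged, so we may assume $\zeta(z)=0$. Closedness away from $z$ gives $\int R\wedge d\zeta=\int R\wedge d(\chi_\varepsilon\zeta)$, which tends to $0$ by \eqref{eq:atom}.
\end{proof}

Call $A\colon\ZZ\to\RR^k$ \emph{generating} if every bounded Borel function on $\ZZ$ equals $\varphi\circ A$ almost everywhere for some bounded Borel $\varphi$.

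\begin{lemma}\label{lem:rank}
Let $1\le r\le d$, let $A\in\cA_r^k$ be generating, and let $\rho$ be the essential maximum of the rank of $DA$. Then $\rho\ge r$. If $k=r$, then $\rho=d$.
\end{lemma}
\begin{proof}
If either claim fails, then $\rho<d$, and $\rho<r$ or $k=r$. Choose $S$ of size $\rho$ such that $\omega=\bigwedge_{j\in S}dA_j$ is not almost everywhere zero, with $\omega=1$ if $\rho=0$. For smooth maps $A$ and smooth $\varphi$,
\[
d\big(\varphi(A)\,\omega\big)=\sum_{j\notin S}\partial_j\varphi(A)\,dA_j\wedge\omega .
\]
In both of our cases, each term of this identity contains at most $r$ factors $dA_j$. Mollifications of $A$ converge locally uniformly and in $W^{1,r}_{\mathrm{loc}}$. By H\"older's inequality, the identity therefore holds for our $A$ in the sense of distributions.

Its right side vanishes, because $DA$ has rank at most $\rho$. So $\varphi(A)\omega$ is closed for smooth $\varphi$. The same holds for bounded Borel $\varphi$, by approximation in $L^1$ of the image of $|\omega|\lambda$ under $A$. As $A$ is generating, $\omega$ and all the $x_i\omega$ are closed. Lemma~\ref{lem:forms}(i) gives $\omega=0$, a contradiction.
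\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
By repeating scores we may assume $k=r$. Suppose $A$ is not generating. Then $u=h-\mathbb E_P[h\mid A]$ is non-zero for some bounded $h$, and $T=(1+u/(2\|u\|_\infty))P$ gives $A$ the same law as $P$ does.

If $A$ is generating, Lemma~\ref{lem:rank} shows that $k=d$ and that $\det DA\ne0$ on a set of positive measure. A Sobolev map agrees, together with its derivative, with a $C^1$ map outside a set of arbitrarily small measure \citep[Section~6.6]{eg}. Hence there is a compact set $E$ of positive measure on which the density $p$ is bounded below and $A$ agrees with a $C^1$ diffeomorphism $\tilde A$ defined near $E$.

The set $A(E)$ has positive measure. By continuity of translation in $L^1$, for small $a>0$ there is a Borel set $H$ of positive measure such that $H$, $H+ae_1$, $H+ae_2$ and $H+ae_1+ae_2$ all lie in $A(E)$. After shrinking $H$ they are disjoint. The function
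\[
g=\one_H-\one_{H+ae_1}-\one_{H+ae_2}+\one_{H+ae_1+ae_2}
\]
has zero one-dimensional marginals. By change of variables, the bounded non-zero function $h=\one_E\,(g\circ\tilde A)\,|\det D\tilde A|$ satisfies $(h\lambda)\circ A_j^{-1}=0$ for every $j$. Take $T=P+ch\lambda$ with $c>0$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
If $s=r$, use (a). Otherwise we may assume $k=r+1\le d$.

\emph{Step 1: reduction to single-point fibres.} Let $\sigma_+,\sigma_-\colon A(\ZZ)\to\ZZ$ be the Borel maps that select the lexicographically largest and smallest points of each compact fibre. The images of $P$ under $\sigma_\pm\circ A$ lie in $[P]_A$, so we are done unless both equal $P$. In that case $x=\sigma_+(A(x))=\sigma_-(A(x))$ almost everywhere. Thus almost every $x$ is \emph{alone}, meaning that $A^{-1}(A(x))=\{x\}$, and $A$ is generating.

\emph{Step 2: fibres of $r$ scores are cycles.} Write $A=(A',u)$, where $A'=(A_1,\dots,A_r)$. By Lemma~\ref{lem:rank} we can order the scores so that $\omega=dA_1\wedge\dots\wedge dA_r$ is not almost everywhere zero. If $r=0$, let $A'$ be constant and $\omega=1$. The form $\varphi(A')\omega$ is closed for every bounded Borel $\varphi$. Indeed, in the smooth case it is the pull-back of a top-degree form on $\RR^r$, and the approximation in Lemma~\ref{lem:rank} applies.

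Disintegrate $\lambda=\int\lambda_y\,dm(y)$ along $A'$ \citep{cp}. Here $m=\lambda\circ(A')^{-1}$, and the probability measure $\lambda_y$ is concentrated on the compact fibre $\ZZ_y=\{A'=y\}$. For $m$-almost every $y$, we have $\omega\in L^1(\lambda_y)$, and $\lambda_y$-almost every point is alone and lies in $\Omega$. Testing against a countable $C^1$-dense family of forms shows that $R_y=\omega\lambda_y$ is closed for $m$-almost every $y$. Let $Y$ be a Borel set with $m(Y)>0$ on which all of this holds and $R_y\ne0$.

\emph{Step 3: the last score cuts these cycles.} Fix $y\in Y$, and let $\kappa_y$ be the image of $|R_y|$ under $u$. For $\kappa_y$-almost every $a$, the set $\ZZ_y\cap\{u=a\}$ is a single point. By Lemma~\ref{lem:forms}(ii), $\kappa_y$ therefore has no atoms. Consequently
\[
\Theta_y=\{a\in\RR:\one_{\{u<a\}}R_y\text{ is closed}\}
\]
is a closed set. By continuity of $u$, the form $\one_{\{u<a\}}R_y$ is always closed away from $\ZZ_y\cap\{u=a\}$. In particular $\RR\setminus\Theta_y\subset u(\ZZ_y)$. We claim that
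\begin{equation}\label{eq:cut}
\kappa_y(\RR\setminus\Theta_y)>0 .
\end{equation}
Otherwise $\one_{\{u<a\}}R_y$ would be constant in $a$ on the closure of each complementary interval of $\Theta_y$, which forces $\Theta_y=\RR$. By the monotone class theorem, $\varphi(u)R_y$ would then be closed for all bounded Borel $\varphi$. But $x=\sigma_+(y,u(x))$ for $\lambda_y$-almost every $x$, so all the $x_iR_y$ would be closed. This contradicts Lemma~\ref{lem:forms}(i), and proves \eqref{eq:cut}.

If $r\le d-2$, Lemma~\ref{lem:forms}(iii) shows that $a\in\Theta_y$ whenever $\ZZ_y\cap\{u=a\}$ is a single point. This contradicts \eqref{eq:cut}. Hence $r=d-1\ge1$.

\emph{Step 4: exchanging mass.} By \eqref{eq:cut} and the absence of atoms, for each $y\in Y$ there are disjoint closed intervals $I_1,I_2\subset u(\ZZ_y)$, with rational endpoints, such that $\lambda_y(u\in I_i)>0$ for $i=1,2$. One pair of intervals works for all $y$ in a Borel set $H\subset Y$ with $m(H)>0$. Then $H\times(I_1\cup I_2)\subset A(\ZZ)$.

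The measure $m$ has no atom in $Y$, because $\nabla A_1$, and hence $\omega$, vanishes almost everywhere on each level set of $A_1$. Split $H$ into disjoint sets $H_1,H_2$ of positive $m$-measure. As $P$ is equivalent to $\lambda$, the law $P\circ A^{-1}$ charges $H_i\times I_i$ for $i=1,2$. Let $\pi_i$ be this law conditioned on $H_i\times I_i$, with marginals $\pi_i'$ on $\RR^r$ and $\pi_i''$ on $\RR$. For small $c>0$,
\[
\pi=P\circ A^{-1}+c\,(\pi_1'\otimes\pi_2''+\pi_2'\otimes\pi_1''-\pi_1-\pi_2)
\]
is a probability measure on $A(\ZZ)$. It has the same one-dimensional marginals as $P\circ A^{-1}$, and more mass on $H_1\times I_2$. Its image $T$ under $\sigma_+$ lies in $[P]_A$ and differs from $P$.
\end{proof}

Part (c) uses the compactness argument familiar from additive models \citep{bf}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
It suffices to find a bounded $h\ne0$, vanishing outside a set on which $p$ is bounded below, with $(h\lambda)\circ A_j^{-1}=0$ for all $j$.

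Pass to a ball on which each $dA_j$ and each $dA_i\wedge dA_j$ vanishes either everywhere or nowhere. Discard the constant scores. If $dA_i\wedge dA_j\equiv0$ for two remaining scores, then $A_j$ is a function of $A_i$ on a smaller ball, and we discard $A_j$. Call what is left $A_1,\dots,A_k$, using a coordinate function if nothing is left. Adjoin a linear function $A_0$ whose gradient at the centre is parallel to none of the others. On a smaller closed ball $K$, every pair $(A_i,A_j)$ with $i\ne j$ is a submersion, so it maps $\lambda|_K$ to a measure with bounded density.

For Borel $E\subset K$, let $w_j^E$ be the density of the image of $\lambda|_E$ under $A_j$. Start from a set $E_0\subset K$ of positive measure on which $p$ is bounded below. Cycling through $j=0,\dots,k$ indefinitely, delete from the current set $E$ the points where $w_j^E(A_j)<c$. A deleted value of $A_j$ never carries mass again, so the total measure deleted is at most $c\sum_j\operatorname{length}(A_j(K))$. For small $c$, the limit set $E$ has positive measure. The densities decrease to $w_j^E$, so $w_j^E(A_j)\ge c$ almost everywhere on $E$.

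Let $H_j\subset L^2(E,\lambda)$ be the functions of $A_j$, and let $\Pi_j$ be the orthogonal projection onto $H_j$. For $i\ne j$, the map $\Pi_i\colon H_j\to H_i$ is an integral operator between finite measure spaces. Its kernel is the joint density divided by $w_i^Ew_j^E$, and is bounded. So this map is compact and takes values in $L^\infty$.

For any set $J$ of indices, the sum map $\Sigma\colon\bigoplus_{j\in J}H_j\to L^2(E)$ therefore has $\Sigma^*\Sigma$ equal to the identity plus a compact operator. Hence $\Sigma$ has closed range and finite-dimensional kernel. It follows that $H=H_1+\dots+H_k$ is closed and that $H_0\cap H$ is finite-dimensional. Choose a bounded $u\in H_0\setminus H$, write its projection onto $H$ as $\sum_jg_j$ with $g_j\in H_j$, and put $h=u-\sum_jg_j$. Then $h\ne0$, and $\Pi_ih=0$ for $i=1,\dots,k$. The latter gives $g_i=\Pi_iu-\sum_{j\ne i}\Pi_ig_j\in L^\infty$, so $h$ is bounded.
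\end{proof}

\subsection{The minimax value}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The lower bounds, and the existence of a common optimal ensemble, follow from Theorem~\ref{thm:upper}. Theorem~\ref{thm:lower} covers $C^1$ scores and all cases in which the claimed value is $0$. When $r=0$, the first upper bound is the data processing inequality.

Let $1\le r<k$ and $A\in\cA_q^k$. Take disjoint closed cubes $Q_1,\dots,Q_k\subset\ZZ$, and let $S_i=\{i,\dots,i+r-1\}$ modulo $k$. Apply Theorem~\ref{thm:lower}(a) on $Q_i$ to $P(\cdot\mid Q_i)$ and the scores in $S_i$. This gives a non-zero signed measure $\mu_i$ on $Q_i$, with $|\mu_i|\le P/2$ and $\mu_i\circ A_j^{-1}=0$ for $j\in S_i$.

The function $a\mapsto D_f(P+a\mu_i\|P)$ is continuous on $[0,1]$ and vanishes only at $0$. After scaling down the $\mu_i$, we may thus assume that $D_f(P+\mu_i\|P)$ has the same value $\Delta>0$ for all $i$. Put $T=P+\sum_i\mu_i$. The cubes are disjoint, so $D_f(T\|P)=k\Delta$. Each $j$ lies in exactly $r$ of the sets $S_i$, and $T_j$ is the image under $A_j$ of $P+\sum_{i:\,j\notin S_i}\mu_i$. Data processing gives $D_f(T_j\|P_j)\le(k-r)\Delta$ for every $j$.

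The second upper bound is proved in the same way, using sets $S_i$ of size $s$ and Theorem~\ref{thm:lower}(b). There $P+a\mu_i$ is a probability measure for $0\le a\le1$, and $\TV(P+a\mu_i,P)$ is linear in $a$.
\end{proof}

\end{document}
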